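\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dw}{d_{\mathrm{W}}}

\begin{document}

\title{\bf\large\MakeUppercase{On the limits of exchangeable pairs in the mean martingale central limit theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We find the best Wasserstein rates that Stein's inequalities for exchangeable pairs can give for martingales, optimising over all pairs. R\"ollin obtained the rate $n^{-1/2}\log n$ when the third moments are bounded and the conditional variances are bounded below and have a deterministic sum. In this class, Stein's third-moment bound has worst-case order exactly $n^{-1/2}\log^2 n$. For bounded increments with unit conditional variances, the fourth-moment bound has worst-case order exactly $n^{-1/3}$, whereas pairs that are merely equal in law achieve $n^{-1/2}\log n$.
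\end{abstract}

\section{Introduction}

Consider a square-integrable martingale $S_k=X_1+\dots+X_k$, $0\leq k\leq n$, with filtration $(\cF_k)$, and write
\[
 \sigma_k^2=\IE(X_k^2|\cF_{k-1}),\qquad \rho_k^2=\sum_{i=k}^n\sigma_i^2,\qquad V_n^2=\rho_1^2,\qquad s_n^2=\IE S_n^2,\qquad W=S_n/s_n.
\]
Let $Z$ be standard normal, and let $\dw(W,Z)$ be the Wasserstein distance between the two laws, that is, the supremum of $\IE h(W)-\IE h(Z)$ over $1$-Lipschitz $h$. Fix $0<\alpha\leq1$, $\gamma\geq2$ and $M\geq2$. We work with two classes of martingales of length $n$:
\begin{align*}
 \cM_n:&\quad V_n^2=s_n^2,\quad \sigma_k^2\geq\alpha\quad\text{and}\quad \IE|X_k|^3\leq\gamma\quad\text{for all $k$};\\
 \cB_n:&\quad \sigma_k^2=1\quad\text{and}\quad |X_k|\leq M\quad\text{for all $k$}.
\end{align*}

Sharp rates in the Kolmogorov distance go back to \citet{Bo}. For the Wasserstein distance, \citet[Theorem~2.1 and Corollary~2.2]{Ro18} proved that, if $V_n^2=s_n^2$, then
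\begin{equation}\label{ro1}
 \dw(W,Z)\leq\frac3{s_n}\sum_{k=1}^n\IE\frac{|X_k|^3}{\rho_k^2+a^2}+\frac{2a}{s_n}\qquad\text{for all $a>0$},
\end{equation}
and that on $\cM_n$
\begin{equation}\label{ro2}
 \dw(W,Z)\leq\frac{3\gamma(1+\log n)}{\alpha^{3/2}\sqrt n}.
\end{equation}
Extensions and related bounds are due to \citet{FM}, \citet{DMR}, \citet{Guo} and \citet{FKS}, and Guo also gave examples which show optimality in terms of Lyapunov coefficients. These upper bounds all rest on Lindeberg's telescoping sum. R\"ollin reports that he had looked, without success, for a proof by Stein's method alone. We show that the best known form of that method can neither improve \eqref{ro2} nor reproduce it, and we compute how much it loses.

A \emph{pair} for $W$ consists of a coupling $(W,W')$ of two variables with the law of $W$, on any probability space, and a number $\lambda>0$. It is \emph{exchangeable} if $(W,W')$ and $(W',W)$ have the same law. With $D=W'-W$, its error terms are
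\[
 \eta=\IE\Bigl|W+\frac{\IE(D|W)}{\lambda}\Bigr|+\IE\Bigl|1-\frac{\IE(D^2|W)}{2\lambda}\Bigr|,\qquad
 m_3=\frac{\IE|D|^3}{2\lambda},\qquad m_4=\frac{\IE D^4}{2\lambda}.
\]
One may think of $\sqrt{m_4}$ as the step size. Conditioning on a larger $\sigma$-algebra, or using $L^2$ norms, only increases $\eta$. The method of \citet{St} gives
\begin{equation}\label{stein}
 \dw(W,Z)\leq C(\eta+m_3)\qquad\text{and}\qquad \dw(W,Z)\leq C(\eta+\sqrt{m_4})
\end{equation}
for exchangeable pairs; see also \citet{FK}. By the argument of \citet{Ro08}, exchangeability can be dropped. \citet{Ross} studied the influence of the step size on such bounds for particular families of pairs. We are not aware of earlier results for martingales in which the error terms are optimised over all pairs.

We prove that on $\cB_n$ the least $\eta$ compatible with exchangeability and step size $\delta$ has worst-case order $1/(n\delta^2)$, for $n^{-1/2}\leq\delta\leq n^{-1/4}/\log n$. Hence the second bound in \eqref{stein} stops at $n^{-1/3}$, and exchangeable pairs with $|D|=O(n^{-1/2})$ may fail to give any convergence. On $\cM_n$, the first bound stops at $n^{-1/2}\log^2n$. On $\cB_n$, the loss disappears once exchangeability is dropped. We also identify the bounded continuous test functions to which \eqref{ro1} extends.

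The reason for the loss is that an exchangeable pair proves too much. Its remainder is the error of the trapezoidal rule, so it controls all approximately convex test functions, and martingales approximate some of these poorly. Our lower bounds concern \eqref{stein} applied to $W$ itself, and do not cover other Stein couplings or multivariate embeddings. Our upper bounds use known limit theorems as input; they show that the lower bounds are exact and are not new proofs of those theorems.

\section{Main results}

Throughout, $c$ and $C$ are positive constants depending at most on $\alpha$, $\gamma$ and $M$, the symbol $\asymp$ denotes equality up to such constants, and $n$ is large. Put $\eps_n=n^{-1/2}\log n$. By \eqref{ro2}, we have $\dw(W,Z)\leq C\eps_n$ on both classes. Let $\phi_t$ be the $\mathrm N(0,t)$ density, $\phi=\phi_1$ and $P_tu=u*\phi_t$. If all conditional variances equal one and $u$ is bounded, Lindeberg's sum reads
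\begin{equation}\label{lind}
 \IE u(S_k)-P_ku(0)=\sum_{i=1}^k\IE\bigl\{P_{k-i}u(S_{i-1}+X_i)-P_{k-i}u(S_{i-1}+Z)\bigr\},
\end{equation}
with $Z$ independent of the martingale.

\begin{theorem}\label{thm1}
Let $\eta^*(W,\delta)$ be the infimum of $\eta$ over all exchangeable pairs for $W$ with $m_4\leq\delta^2$. Uniformly in $n^{-1/2}\leq\delta\leq n^{-1/4}/\log n$,
\[
 \sup_{\cB_n}\eta^*(W,\delta)\asymp\frac1{n\delta^2}.
\]
\end{theorem}

The proof needs two lemmas. For continuous $h$ and $x\leq y$, let
\[
 T_h(x,y)=(y-x)\frac{h(x)+h(y)}2-\int_x^yh(s)\,ds.
\]
If $h''$ is a measure, then
\begin{equation}\label{trap}
 T_h(x,y)=\frac12\int_x^y(s-x)(y-s)\,h''(ds).
\end{equation}
For $A,B\geq0$, let $\cC(A,B)$ be the set of continuous $h$ such that
\[
 T_h(x,y)\geq-A(y-x)^2-B(y-x)^3\qquad\text{for all $x<y$}.
\]

\begin{lemma}\label{lem1}
If $h\in\cC(A,B)$, then for $t>0$
\begin{equation}\label{mid}
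 h(x+t)+h(x-t)-2h(x)\geq-8At-16Bt^2.
\end{equation}
In particular, the functions in $\cC(0,0)$ are convex. If moreover $|h|\leq8$, $A\leq5$ and $B=b^{-2}$ with $0<b\leq1$, then
\begin{equation}\label{mod}
 |h(x+t)-h(x)|\leq Ct\bigl(1/b+\log^+(1/t)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar h(t)$ be the average of $h$ over $[x-t,x+t]$. Then
\[
 t\bar h'(t)=\tfrac12\{h(x+t)+h(x-t)\}-\bar h(t)\geq-2At-4Bt^2.
\]
Integration gives $\bar h(t)-h(x)\geq-2At-4Bt^2$, and the sum of these two inequalities gives \eqref{mid}. For either sign, the quotient $s(t)=\{h(x\pm t)-h(x)\}/t$ therefore satisfies $s(t)\leq s(2t)+4A+8Bt$. Double $t$ until it is at least $b$, at which point $s\leq16/b$. This proves \eqref{mod}.
\end{proof}

The next lemma says that the best exchangeable pair measures the distance to the normal law over these classes. A term $Am_3$ or $Bm_4$ with zero coefficient is omitted.

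\begin{lemma}\label{lem2}
Let $W$ be any square-integrable variable with $\dw(W,Z)\leq d$, where $0<d\leq1/2$.

{\rm(i)} Let $g\in\cC(A,B)$ have a primitive $f$, and assume $|f|,|g|\leq1$. Every exchangeable pair satisfies
\[
 \IE g(Z)-\IE g(W)\leq\eta+Am_3+Bm_4+Cd\sqrt{\log(1/d)}.
\]

{\rm(ii)} Let $0\leq A\leq1$, $R\geq2$, $0<b\leq1/(2R)$ and $B=b^{-2}$. Assume that the law of $W$ charges every closed subinterval of $[-R,R]$ of length $b/4$. Then
\begin{equation}\label{conv}
 \inf(\eta+Am_3+Bm_4)\leq\sup_h\{\IE h(Z)-\IE h(W)\}+C\{R\,\dw(W,Z)+\tau\}.
\end{equation}
Here the infimum is over exchangeable pairs, the supremum is over $h\in\cC(5A,B)$ with $|h|\leq8$, and $\tau=\IE\{|W|;|W|\geq R-2b\}+\IP(|Z|\geq R-2b)$.
\end{lemma}

\begin{proof}
For measurable $f,g$ bounded by one, put $\Gamma(x,x)=0$ and
\[
 \Gamma(x,y)=\frac{g(x)+g(y)}2+A|y-x|+B(y-x)^2-\frac{f(y)-f(x)}{y-x},\qquad x\neq y.
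\]
Exchangeability gives
\begin{equation}\label{id}
\begin{split}
 &\IE\Bigl\{\Bigl(W+\frac D\lambda\Bigr)f(W)+\Bigl(\frac{D^2}{2\lambda}-1\Bigr)g(W)\Bigr\}+Am_3+Bm_4\\
 &\qquad=\IE\{Wf(W)-g(W)\}+\frac1{2\lambda}\IE\{D^2\Gamma(W,W')\},
\end{split}
\end{equation}
and the supremum of the left side over $f$ and $g$ is $\eta+Am_3+Bm_4$. This symmetrisation is due to \citet{St}. \citet{FK} use it to gain a power of $D$ for smooth test functions.

In (i) we have $\Gamma\geq0$, so $\IE\{Wf(W)-g(W)\}\leq\eta+Am_3+Bm_4$. Also $\IE Zf(Z)=\IE g(Z)$, and for any $r>0$
\[
 |Wf(W)-Zf(Z)|\leq(1+r)|W-Z|+2|Z|\,\mathrm I[|Z|>r].
\]
An optimal coupling and $r=\sqrt{2\log(1/d)}$ give (i). We prove (ii) in four steps.

\emph{Step 1: duality.} Let $\mu$ be the law of $W$, and let $k\geq0$ be a bounded symmetric measurable function on $\IR^2$ with compact support. Choose $\lambda$ with $\lambda k\leq1$ and an independent copy $\tilde W$ of $W$. Set $W'=\tilde W$ with probability $\lambda k(W,\tilde W)$, and $W'=W$ otherwise. This pair is exchangeable, and both sides of \eqref{id} equal
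\[
 \IE\{Wf(W)-g(W)\}+\frac12\iint k(x,y)(y-x)^2\Gamma(x,y)\,\mu(dx)\mu(dy).
\]
This expression is affine in $k$. It is affine and weak-$*$ continuous in $(f,g)$, which ranges over a weak-$*$ compact convex subset of $L^\infty(\mu)^2$. By the minimax theorem of \citet{Fan}, we may interchange $\inf_k$ and $\sup_{f,g}$. The infimum over $k$ is $-\infty$ unless $\Gamma\geq0$ holds $\mu\otimes\mu$-almost everywhere. So it suffices to bound $\IE\{Wf(W)-g(W)\}$ by the right side of \eqref{conv} for such $f$ and $g$.

Fix $f$ and $g$, and replace $\mu$ by the empirical measure of a large independent sample. Almost surely, $\Gamma\geq0$ at all pairs of sample points, and eventually every subinterval of $[-R,R]$ of length $b$ contains a sample point. Both sides of the required inequality converge as the sample grows; for the supremum this follows from \eqref{mod}. We may thus assume that $\mu$ has a finite support with these two properties. Let $E$ be the part of the support in $(-R,R)$.

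\emph{Step 2: an optimal polygon.} For nodes $-R=x_0<x_1<\dots<x_N=R$ with $x_1,\dots,x_{N-1}\in E$, let $I_i=[x_{i-1},x_i]$ and $\Delta_i=|I_i|$. Let $\ell$ be linear on each $I_i$, equal to $g$ at the inner nodes and to $-1$ at $\pm R$. Choose $N$ and the nodes to minimise
\[
 \int_{-R}^R\ell+\sum_i(3A\Delta_i^2+B\Delta_i^3).
\]
On $I_i$, define
\[
 q(x)=(x-x_{i-1})(x_i-x),\qquad h_0=\ell+6Bq,\qquad \beta=6Aq/\Delta_i,\qquad h=h_0+\beta,
\]
and put $h=-1$ outside $[-R,R]$. Adding a point $x\in E\cap I_i$ as a node changes the minimised quantity by $\Delta_i\{g(x)-\ell(x)\}/2-(6A+3B\Delta_i)q(x)$. Hence
\begin{equation}\label{slack}
 g-h_0\geq2\beta\geq0\qquad\text{on $E$}.
\end{equation}
If $\Delta_i\geq2b$, the middle half of $I_i$ contains a point of $E$. There $g-\ell\geq6Bq\geq9/2$, which is impossible. So all $\Delta_i<2b$. It follows that $-1\leq h\leq8$ and that $J=[x_1,x_{N-1}]$ contains $[-R+2b,R-2b]$.

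\emph{Step 3: $h\in\cC(5A,B)$.} The function $p(x)=h_0(x)+6Bx^2$ is linear on each $I_i$. For $x\leq y$ in $[-R,R]$, let
\[
 Q(x,y)=\sum_{i<j}|I_i\cap[x,y]|\,|I_j\cap[x,y]|\leq(y-x)^2/2.
\]
If $x$ and $y$ are nodes, deleting all nodes between them changes the minimised quantity by $T_p(x,y)+6AQ(x,y)$, which is therefore nonnegative. The function $T_p+6AQ$ vanishes if $x$ and $y$ lie in the same $I_i$. On $I_i\times I_j$ with $i<j$, it is affine in each variable by \eqref{trap}, and nonnegative at the corners. Thus $T_p(x,y)\geq-3A(y-x)^2$ throughout, that is,
\[
 T_{h_0}(x,y)\geq-3A(y-x)^2-B(y-x)^3.
\]
Since $\beta$ is $6A$-Lipschitz, $|T_\beta(x,y)|\leq\frac32A(y-x)^2$. This proves the claim within $[-R,R]$. Finally, $h+1$ is nonnegative and vanishes outside $(-R,R)$, so $T_h(x,y)$ can only decrease when $[x,y]$ is intersected with $[-R,R]$.

\emph{Step 4: comparison.} Put $e=b(g-h_0)$ on $E$. Let $x<y$ be points of $E$ in the same $I_i$, and let $t=y-x$. Then $T_{h_0}(x,y)=-Bt^3$. Also $\int_x^yq\geq\int_0^ts(\Delta_i-s)\,ds\geq t^2\Delta_i/6$, so $\int_x^y\beta\geq At^2$. As $t<2b$, the inequality $\Gamma(x,y)\geq0$ implies
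\[
 f(y)-f(x)\leq\int_x^yh+e(x)+e(y).
\]
Since $e$ vanishes at the inner nodes, this extends by summation to all $x<y$ in $E\cap J$. We can therefore choose a primitive $H$ of $h\,\mathrm I_J$ such that $H\geq f-e$ at the positive points of $E\cap J$ and $H\leq f+e$ at the negative ones. By \eqref{slack} and $Rb\leq1/2$, we have $|x|e(x)\leq g(x)-h(x)$. Hence
\[
 xf(x)-g(x)\leq xH(x)-h(x)\qquad\text{on $E\cap J$}.
\]
Moreover, $H(x_1)\leq1$ and $H(x_{N-1})\geq-1$. Thus $xH(x)\geq-|x|$ outside $J$, and there the last display holds with an additional $C|x|$ on the right. It also follows that $|H|\leq CR$, so that $xH(x)$ is $CR$-Lipschitz. Consequently,
\[
 \IE\{Wf(W)-g(W)\}\leq\IE ZH(Z)-\IE h(W)+CR\,\dw(W,Z)+C\tau.
\]
Since $\IE ZH(Z)=\IE\{h(Z);Z\in J\}\leq\IE h(Z)+\tau$, we obtain \eqref{conv}.
\end{proof}

Our examples let the law of the next increment depend on the current position, a device of \citet{Bo}. A periodic dependence tested against a sine appears in \citet{Guo}.

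\begin{proof}[Proof of Theorem~\ref{thm1}]
\emph{Lower bound.} Let $Y,Y_1,Y_2,\dots$ be independent, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Their first three moments are $0$, $1$ and $3/2$. For $v>0$, define
\begin{equation}\label{walk}
 X_k=Y_k\quad\text{if $\cos(vS_{k-1})\geq0$},\qquad X_k=-Y_k\quad\text{otherwise}.
\end{equation}
This martingale belongs to $\cB_n$. Write
\[
 a(v)=\IE\cos(vY)=1-v^2/2+O(v^4),\qquad r(v)=-\IE\sin(vY)=v^3/4+O(v^5),
\]
and let $v\leq v_0$, a small absolute constant. From $\IE\cos(2vS_k)\geq a(2v)\IE\cos(2vS_{k-1})-r(2v)$ and induction,
\[
 \IE\cos(2vS_k)\geq-\frac{r(2v)}{1-a(2v)}\geq-\frac12.
\]
So $\IE|\cos(vS_k)|\geq\IE\cos^2(vS_k)\geq1/4$. By \eqref{walk}, the numbers $y_k=-\IE\sin(vS_k)$ satisfy
\[
 y_k=a(v)y_{k-1}+r(v)\IE|\cos(vS_{k-1})|,\qquad y_0=0.
\]
If $nv^2\geq1$, it follows that
\[
 y_n\geq\frac{r(v)}4\,\frac{1-a(v)^n}{1-a(v)}\geq c_0v
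\]
for an absolute constant $c_0>0$. The function $g(x)=\sin(v\sqrt n\,x)$ lies in $\cC(0,nv^2)$ by \eqref{trap}, and $\IE g(Z)=0$. For every exchangeable pair with $m_4\leq\delta^2$, Lemma~\ref{lem2}(i) gives
\[
 c_0v\leq\eta+nv^2\delta^2+C\eps_n\sqrt{\log n}.
\]
Take $v=c_1/(n\delta^2)$ with $c_1=\min(v_0,c_0/2)$. Then $c_1\eps_n\log n\leq v\leq v_0$, and so $\eta\geq c_0v/4$ for large $n$.

\emph{Upper bound.} Take any martingale in $\cB_n$, and let $8M/\sqrt n\leq b\leq1/\log^2n$. We first show that
\begin{equation}\label{semi}
 \IE h(Z)-\IE h(W)\leq\frac C{b\sqrt n}\qquad\text{if $h\in\cC(0,b^{-2})$ and $|h|\leq8$}.
\end{equation}
Put $\theta=1/(nb^2)\in[1/n,1]$, $u_0(x)=h(x/\sqrt n)$ and $u_t=P_tu_0$. Since $h(x)+6x^2/b^2$ lies in $\cC(0,0)$, the distribution $\nu=u_0''+12\theta$ is a positive measure. Let $w_t=\nu*\phi_t=u_t''+12\theta$. Differentiating the Gaussian kernel, we find
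\[
 w_t\leq12\theta+C/t,\qquad |w_t'''|\leq Ct^{-3/2}w_{2t},\qquad |u_t'''|\leq C\min(t^{-1/2}w_{2t},\,t^{-3/2}).
\]
For $t\geq1$, $|y|\leq M$ and $0\leq s\leq1$, both $\phi_{2t}(x+y)$ and $\IE|Z|^3\phi_{2t}(x+sZ)$ are at most $C\phi_{4t}(x)$. The same then holds with $w$ in place of $\phi$. As the first two conditional moments of $X_i$ match those of $Z$, Taylor's formula gives, for $t\geq1$,
\begin{align}
 |\IE\{w_t(S_i)-w_t(S_{i-1}+Z)\}|&\leq Ct^{-3/2}\,\IE w_{4t}(S_{i-1}),\label{t1}\\
 |\IE\{u_t(S_i)-u_t(S_{i-1}+Z)\}|&\leq C\min\bigl(t^{-1/2}\,\IE w_{4t}(S_{i-1}),\,t^{-3/2}\bigr).\label{t2}
\end{align}
For an integer $t_0\geq1$, let $\Lambda<\infty$ be the supremum of $\IE w_t(S_k)$ over $0\leq k\leq n$ and $t\geq\max(t_0,n-k)$. By \eqref{lind} and \eqref{t1}, we have $\Lambda\leq C\theta+Ct_0^{-1/2}\Lambda$. Fix $t_0$ so large that this forces $\Lambda\leq C\theta$. Then \eqref{lind} and \eqref{t2} yield
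\[
 |\IE u_{t_0}(S_n)-u_{n+t_0}(0)|\leq C\sum_{t=1}^\infty\min(\theta t^{-1/2},t^{-3/2})\leq C\sqrt\theta.
\]
To remove the smoothing, use $\partial_tu_t=w_t/2-6\theta$ and $w_s\leq(t_0/s)^{1/2}w_{t_0}$ for $s\leq t_0$. These give $u_{t_0}-u_0\leq t_0w_{t_0}$ and $u_n(0)-u_{n+t_0}(0)\leq6t_0\theta$. Hence $u_n(0)-\IE u_0(S_n)\leq C\sqrt\theta$, which is \eqref{semi}.

Next we check the support condition of Lemma~\ref{lem2}(ii). We have $\IE(X_k^\pm|\cF_{k-1})=\IE(|X_k|\,|\cF_{k-1})/2\geq1/(2M)$. So both events $\{\pm X_k\geq1/(2M)\}$ have positive conditional probability. Given $|x|\leq n/(2M)$, with positive probability every step is directed towards $x$ and has length at least $1/(2M)$, and then $|S_n-x|\leq M$. The condition therefore holds with $R=2M\sqrt{\log n}$.

Azuma's inequality gives $\tau\leq n^{-1/2}$, and $R\eps_n\leq1/(b\sqrt n)$ for large $n$. By \eqref{conv} with $A=0$ and \eqref{semi}, there is an exchangeable pair with
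\[
 \eta+m_4/b^2\leq C_1/(b\sqrt n),
\]
where $C_1\geq1$ depends only on $M$. The choice $b=\sqrt n\,\delta^2/C_1$ gives $m_4\leq\delta^2$ and $\eta\leq C_1^2/(n\delta^2)$. This $b$ is admissible unless $n\delta^2<8MC_1$. In that case the pair $W'=W$, which has $\eta\leq2$, suffices.
\end{proof}

For independent summands in $\cB_n$, resampling one of them gives an exchangeable pair with $|D|\leq2M/\sqrt n$ and $\eta=O(n^{-1/2})$. The second part of the next result shows that this construction has no analogue for martingales.

\begin{corollary}\label{cor}
With the infimum taken over exchangeable pairs,
\[
 \sup_{\cB_n}\,\inf(\eta+\sqrt{m_4})\asymp n^{-1/3}.
\]
Moreover, for every $K\geq1$ there is an infinite martingale with $|X_k|\leq2$ and $\sigma_k^2=1$ such that, for all large $n$, every exchangeable pair for $S_n/\sqrt n$ with $|D|\leq K/\sqrt n$ has $\eta\geq c/K^2$.
\end{corollary}

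\begin{proof}
For the first claim, take $\delta=n^{-1/3}$. For the second, note that $m_4\leq K^2(1+\eta)/n$. So either $\eta>1$, or the lower bound applies with $\delta^2=2K^2/n$. For this $\delta$, the parameter $v$ in \eqref{walk} does not depend on $n$.
\end{proof}

The third moment $m_3$ is less sensitive to rare long steps, and the first bound in \eqref{stein} does better. It still falls short of \eqref{ro2}.

\begin{theorem}\label{thm2}
With the infimum taken over exchangeable pairs,
\[
 \sup_{\cM_n}\,\inf(\eta+m_3)\asymp\frac{\log^2n}{\sqrt n},\qquad\text{whereas}\qquad \sup_{\cM_n}\dw(W,Z)\asymp\frac{\log n}{\sqrt n}.
\]
Both orders are attained by a martingale with conditionally symmetric increments, $\sigma_k^2=1$ and $\IE|X_k|^3\leq2$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Write $j=n-k$, and call $k$ active if $n^{0.55}\leq j\leq n^{0.6}$. For active $k$, let
\[
 G_k=\{|S_{k-1}|\leq\sqrt j\},\qquad \theta_k=\frac{\sqrt n}{40j}.
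\]
Let $\xi_k$ take each of the values $\pm10\sqrt j$ with probability $1/(200j)$, and the value $0$ otherwise. If $k$ is active and $G_k$ occurs, set $X_k=\xi_k$ with probability $\theta_k$. In all other cases let $X_k$ be standard normal. All these choices use fresh independent randomness, so the increments are conditionally symmetric and $\sigma_k^2=1$.

We claim that $\IE|X_k|^3\leq2$ for all $k$ and that, for active $k$,
\begin{equation}\label{prob}
 \tfrac12\sqrt{j/n}\leq\IP(G_k)\leq\sqrt{j/n}.
\end{equation}
The claim is clear for inactive $k$, since $\IE|Z|^3<1.6$. Let $k$ be active, and assume the moment bound for all earlier indices. The Kolmogorov distance to $Z$ is at most the square root of the Wasserstein distance. By \eqref{ro2}, for $S_{k-1}/\sqrt{k-1}$ it is therefore $O(\sqrt{\eps_n})=o(\sqrt{j/n})$, uniformly in $k$. Thus $\IP(G_k)=(2\phi(0)+o(1))\sqrt{j/n}$, which gives \eqref{prob}. Then $\IE|X_k|^3\leq1.6+10\sqrt j\,\theta_k\IP(G_k)\leq1.85$, and the induction is complete.

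For $r>0$, let
\[
 \kappa_r(x)=-\frac{(r-|x|)_+^2}{2r}.
\]
This function is $1$-Lipschitz, $-r/2\leq\kappa_r\leq0$, and $\kappa_r''=2\delta_0-r^{-1}\mathrm I_{[-r,r]}$, where $\delta_0$ is the unit mass at zero. Let $r\geq n^{-1/6}$ and $u_t=P_t\kappa_{r\sqrt n}$, so that $u_t''\geq2\phi_t-n^{-1/3}$. For active $k$ and $|x|\leq\sqrt j$,
\[
 u_{j+1}(x)-u_j(x)\geq\frac{\phi(1)}{\sqrt{j+1}}-\frac{n^{-1/3}}2\geq\frac1{5\sqrt j},
 \qquad \IE u_j(x+\xi_k)-u_j(x)\leq\IE|\xi_k|=\frac1{10\sqrt j}.
\]
Gaussian steps contribute nothing to \eqref{lind}. Hence, by \eqref{prob},
\begin{equation}\label{kink}
 \sqrt n\,\{\IE\kappa_r(Z)-\IE\kappa_r(W)\}\geq\sum_{k\text{ active}}\frac{\theta_k\IP(G_k)}{10\sqrt j}\geq\sum_{k\text{ active}}\frac1{800j}\geq c\log n.
\end{equation}
In particular, $\dw(W,Z)\geq c\eps_n$.

Now let $g$ be the sum of $\kappa_r$ over all $r\in\{1,1/2,1/4,\dots\}$ with $r\geq n^{-1/6}$. Then $|g|\leq1$ and $\int|g|\leq1$. With $t=y-x$, we have $T_{\kappa_r}(x,y)\geq-t^3/(12r)$ by \eqref{trap}, and trivially $T_{\kappa_r}(x,y)\geq-tr/2$. Summing the first bound over $r\geq t$ and the second over $r<t$ shows that $g\in\cC(2,0)$. By \eqref{kink},
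\begin{equation}\label{log2}
 \IE g(Z)-\IE g(W)\geq c\,\eps_n\log n.
\end{equation}
Lemma~\ref{lem2}(i) now gives $\eta+2m_3\geq c\,\eps_n\log n-C\eps_n\sqrt{\log n}$ for every exchangeable pair.

\emph{Upper bounds.} The bound on $\dw$ is \eqref{ro2}. Let $d$ be its right side and $L=\log(1/d)$. Define $R>0$ by $\phi(R)=1000\,dL$, so that $4\leq R^2\leq2L$ for large $n$, and let $b=1/(2R)$. Suppose a subinterval of $[-R,R]$ of length $b/4$ had no mass under the law of $W$. Testing with the distance to its complement would give
\[
 d\geq\phi(R)b^2/64\geq1000\,d/512,
\]
which is absurd. So Lemma~\ref{lem2}(ii) applies with $A=1$.

Consider the even function which vanishes for $|x|\leq R-2/R$, equals $|x|$ for $|x|\geq R-1/R$, and is linear in between. It is $R^2$-Lipschitz, whence $\tau\leq R^2d+C\phi(R)\leq CdL$. By \eqref{mod}, the functions in \eqref{conv} satisfy $|h(x)-h(y)|\leq CL(d+|x-y|)$. Therefore $\inf(\eta+m_3)\leq CdL\leq C\eps_n\log n$.
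\end{proof}

We next show that the loss on $\cB_n$ is caused by exchangeability. At step size of order $\eps_n$, Theorem~\ref{thm1} says that exchangeable pairs cannot guarantee an $\eta$ of smaller order than $1/\log^2n$. General pairs do better by a power of $n$.

\begin{theorem}\label{thm3}
For every martingale in $\cB_n$ there is a pair, not necessarily exchangeable, with $|D|\leq C\eps_n$ and $\eta\leq C\eps_n$. In particular, $\eta+m_3+\sqrt{m_4}\leq Cn^{-1/2}\log n$.
\end{theorem}

\begin{proof}
Let $R=\sqrt{\log n}$. By \citet{GH}, in the form given in \citet[Theorems~2.1 and~2.2]{FGL}, we have uniformly on $\cB_n$
\[
 \Bigl|\log\frac{\IP(\pm W>x)}{\IP(Z>x)}\Bigr|\leq C(1+x)\eps_n,\qquad 0\leq x\leq R+3.
\]
Let $\psi$ be the nondecreasing quantile map for which $\psi(Z)$ has the law of $W$. The normal hazard rate at $x\geq-1$ is at least $c(1+|x|)$, so $|\psi(z)-z|\leq\eps:=C\eps_n$ for $|z|\leq R+1$. Also $\IE|\psi(Z)-Z|=\dw(W,Z)$.

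Put $t=20\eps$, $\Psi=(\psi,\psi^2/2)$ and $e(z)=\Psi(z+t)-\Psi(z)$. For $|z|\leq R+1/2$, we have $e(z)=l(z)(1,\zeta(z))$, where $0.9t\leq l(z)\leq1.1t$ and $|\zeta(z)-z-t/2|\leq\eps$. For $|z|\leq R+1/4$, the point $z+t/2$ is thus a convex combination of $\zeta(z)$ and one of $\zeta(z\pm t)$, with weight at most $1/18$ on the latter. Hence
\[
 F(z):=\frac{\phi(z)}t\,(1,z+t/2)=k_0(z)e(z)+k_+(z)e(z+t)+k_-(z)e(z-t),
\]
with measurable coefficients such that $0.8\phi\leq t^2k_0\leq2\phi$ and $0\leq t^2k_\pm\leq\phi/16$. Since $Rt\to0$,
\[
 k_*(z):=k_0(z)-k_+(z)-k_+(z-t)-k_-(z)-k_-(z+t)\geq0\qquad\text{for $|z|\leq R$}.
\]

Identify an arrow $x\to y$ with the point $(x,y)$, and define a measure $\pi$ on $\IR^2$ as follows. For $|z|\leq R$, put mass $k_*(z)dz$, $k_+(z)dz$ and $k_-(z)dz$, respectively, on each arrow of the cycles
\[
 z\to z+t\to z,\qquad z\to z+2t\to z+t\to z,\qquad z\to z+t\to z-t\to z.
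\]
The two marginals of $\pi$ agree, and their density is at most $C\phi/t^2$. For $\lambda=ct^2$, we can therefore add mass on the diagonal to $\lambda\pi$ to obtain the law of a vector $(Z,Z')$ with standard normal marginals. Let $W=\psi(Z)$ and $W'=\psi(Z')$. Then $|D|\leq3t$.

For $|z|\leq R-2t$, summing over the arrows that leave $z$ gives
\begin{align*}
 \frac{\phi(z)}\lambda\IE\{\Psi(Z')-\Psi(Z)\,|\,Z=z\}
 &=\{k_0(z)-k_+(z-t)\}e(z)+k_+(z)e(z+t)\\
 &\quad-\{k_0(z-t)-k_-(z)\}e(z-t)-k_-(z-t)e(z-2t)\\
 &=F(z)-F(z-t).
\end{align*}
As $\Psi(Z')-\Psi(Z)=(D,WD+D^2/2)$, this means that
\begin{align*}
 \frac{\phi(z)}\lambda\IE(D|Z=z)&=\frac{\phi(z)-\phi(z-t)}t,\\
 \frac{\phi(z)}{2\lambda}\IE(D^2|Z=z)&=\frac{\phi(z)+\phi(z-t)}2+(z-\psi(z))\frac{\phi(z)-\phi(z-t)}t.
\end{align*}
The right sides differ from $-\psi(z)\phi(z)$ and $\phi(z)$ by at most $Ct(1+z^2)\phi(z)$.

By Jensen's inequality, we may bound $\eta$ by conditioning on $Z$ instead of $W$. The event $\{|Z|\leq R-2t\}$ then contributes at most $Ct$. The arrows that start outside $[-R+2t,R-2t]$ have total $\pi$-mass at most $C\phi(R)/t$. So the complementary event contributes at most
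\[
 C\phi(R)+\IE\{1+|W|;|Z|>R-2t\}\leq C\phi(R)+\dw(W,Z)\leq C\eps_n.
\]
The last assertion follows from $m_3\leq3t(1+\eta)$ and $m_4\leq9t^2(1+\eta)$.
\end{proof}

Finally, we determine how far the test functions in \eqref{ro1} can be extended. For bounded continuous $h$, let $K(h)\in[0,\infty]$ be the least constant such that
\[
 |\IE h(x+S_n)-\IE h(x+s_nZ)|\leq K(h)\Bigl(a+\sum_{k=1}^n\IE\frac{|X_k|^3}{\rho_k^2+a^2}\Bigr)
\]
for all $x\in\IR$, all $a>0$ and all martingales of any length with $V_n^2=s_n^2$. Let
\[
 \|h\|_*=\sup_{x\in\IR,\,t>0}\frac{|h(x+t)+h(x-t)-2h(x)|}t
\]
be the Zygmund seminorm. The next proof follows its classical description by the heat semigroup; see \citet{Ta}.

\begin{theorem}\label{thm4}
For bounded continuous $h$, we have $K(h)\asymp\|h\|_*$, with absolute constants.
\end{theorem}

\begin{proof}
Suppose $\|h\|_*\leq1$. The kernels $\phi_t$ and $\phi_t''$ are even, with integrals $1$ and $0$. Hence $|P_th-h|\leq C\sqrt t$ and $|(P_th)''|\leq Ct^{-1/2}$, and the semigroup property gives $|(P_th)'''|\leq C/t$. Replace $h$ by $P_{a^2}h$, at a cost of $Ca$. As in \citet{Ro18}, the variable $t=\rho_{k+1}^2+a^2$ is $\cF_{k-1}$-measurable. The $k$th term of Lindeberg's sum compares the increments $X_k$ and $\sigma_kZ$ in the function $P_th$, conditionally on $\cF_{k-1}$. If $\sigma_k^2\leq t$, apply Taylor's formula directly. Otherwise, first replace $P_th$ by $P_{t+\sigma_k^2}h$, at a cost of $C\sigma_k$. Since $\sigma_k^3\leq\IE(|X_k|^3|\cF_{k-1})$, in both cases the term is at most $C\IE(|X_k|^3|\cF_{k-1})/(t+\sigma_k^2)$ in absolute value. Thus $K(h)\leq C$.

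Conversely, suppose $K(h)\leq1$. Take $X_1=sY$, with $Y$ as in \eqref{walk}, followed by $N$ independent $\mathrm N(0,t/N)$ increments. Letting $N\to\infty$ and then $a\to0$ gives
\[
 |\IE P_th(x+sY)-\IE P_th(x+sZ)|\leq Cs^3/t.
\]
Since $\IE Y^3\neq0$, letting $s\to0$ yields $|(P_th)'''|\leq C/t$, and so $|(P_th)''''|\leq Ct^{-3/2}$. As $h$ is bounded, $(P_th)''\to0$ when $t\to\infty$. Integrating the heat equation, we obtain first $|(P_th)''|\leq Ct^{-1/2}$ and then $|P_th-h|\leq C\sqrt t$. Together these bound the second differences of $h$ with step $\sqrt t$ by $C\sqrt t$.
\end{proof}

This locates the gap in Theorem~\ref{thm2}. R\"ollin's inequality holds, up to a constant, exactly when the second differences of the bounded test function are $O(t)$ on both sides. The function $g$ in \eqref{log2} satisfies only the one-sided bound \eqref{mid} uniformly in $n$, and it exceeds the rate \eqref{ro2} by a factor of order $\log n$. By Lemma~\ref{lem2}, every exchangeable pair has to control $g$ as well.

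\end{document}
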